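# The Capacity of a Feedback Pathway: An Exact Law for Storing Random Targets in Linearized Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Biologically plausible learning rules replace the gradient by a signal that is only partly aligned with it. Deep Feedback Control (DFC) shows that a controller can compensate for this on a single sample. We determine how much can be compensated on a whole training set. The task is to store $n$ random scalar targets in a linearized model. Let $N$ be the sum of the squared canonical correlations between the gradient features and the features that the feedback pathway writes into the weights. We prove that the smallest reachable fraction of the initial loss is asymptotically $(1-N/n)_+$. For jointly Gaussian features, the lower bound holds for every learning algorithm that runs for $o(\sqrt{n/\log n})$ epochs. For wide random bias-free networks with Gaussian inputs and an odd, smooth, bounded nonlinearity, it holds for linear full-batch controllers with bounded feedback weights and bounded total gain, as long as their loss stays bounded. In both settings a preconditioned leaky integrator attains it. In these networks, with $L$ layers of width $d\to\infty$, exact feedback has $N\sim Ld^2$. The direct feedback of DFC and Direct Feedback Alignment has $N\le(1+o(1))\,d^2/(1-\kappa)$ at every depth, where $\kappa<1$ depends only on the nonlinearity. For tanh at unit preactivation variance, this is fewer than five layers' worth of synapses.

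## 1 Introduction

Backpropagation (BP) gives each neuron a sample-specific error signal through the transposed forward weights. Feedback alignment [3] and Direct Feedback Alignment (DFA) [4] use cruder signals. They work on modest tasks and can fall behind on harder ones [5], and whether they make use of depth is a current empirical question [6].

Meulemans et al. [1] proposed to put a controller in the loop (see also [2]). Their method, DFC, makes minimum-norm updates when the feedback spans the row space of the network Jacobian (their Condition 2). Even with arbitrary feedback, it can descend the loss of the current sample (their Proposition 4). They also point out that fixed direct feedback cannot satisfy Condition 2 on all samples of a nonlinear network, and they measure the remaining misalignment experimentally. This leaves a basic question open. What does misalignment cost on a full training set, and can a better controller recover that cost?

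We answer this question for the storage of random targets in the small-signal regime of [1]. A feedback pathway determines a number $N$, and the model then performs as least squares with $N$ parameters would. We show that:

1. For Gaussian features, $N$ is the exact capacity, against arbitrary algorithms limited only in their number of epochs (Theorem 1).
2. The same law holds in linearized random deep networks, for the linear controllers of Definition 2 (Theorem 2).
3. In these networks, $N$ grows linearly with depth for exact feedback and stays bounded in depth for direct feedback (Theorem 3).

Earlier theory of approximate feedback gives convergence in heavily overparameterized two-layer networks [7], describes how alignment develops [8], and separates feedback alignment from gradient descent in low-rank matrix factorization [9]. Baldi and Sadowski [10] define a different capacity, in bits transmitted per weight. The closest mathematical result is due to Akemann, Byun and Kang [11]. For a product of two isotropic complex Gaussian $n\times P$ matrices with correlation $\tau$, they show that the limiting spectrum reaches the origin at $n=\tau^2P$. This is the isotropic value of our threshold, but their result does not bound algorithms or losses. The transpose-free lower bounds in [12, 13] give the algorithm no approximate transpose. For exact gradients, memorization in deep networks is known up to logarithmic factors [14], and the tangent kernel spectrum at $n\asymp d^2$ is known for two-layer networks [15]. To our knowledge, neither the capacity law nor its consequence for depth has been proved before.

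## 2 Storage through a feedback pathway

### 2.1 Network and task

Consider a network with $L$ hidden layers of width $d$ and a fixed scalar readout:
$$r_0=x,\qquad v_\ell=W_\ell r_{\ell-1},\qquad r_\ell=\phi(v_\ell),\qquad f(x)=\mathbf 1^Tr_L .$$
It has $P=Ld^2$ plastic weights. Write $h_\ell=\partial f/\partial r_\ell$ and $g_\ell=\partial f/\partial v_\ell=\phi'(v_\ell)\odot h_\ell$. The gradient of $f$ with respect to the weights is
$$j(x)=(g_\ell\otimes r_{\ell-1})_{\ell\le L}.$$

We draw $n$ independent inputs $x_k$ and independent labels $y\sim\mathcal N(0,I_n)$, and ask the network to output $f(x_k)+\lambda y_k$. As in [1], we take $\lambda\to0$ first. A weight change $\lambda\theta$ then leaves the normalized error and loss
$$e=y-\mathbf J\theta,\qquad \mathcal L=|e|^2/n,$$
where $\mathbf J$ has rows $j(x_k)^T$. The initial loss is $1+o(1)$.

### 2.2 Feedback pathways

A *pathway* is a feature map $b(x)$. A control signal $u$ on sample $x$ changes the weights by $uUb(x)$, where the matrix $U$ holds feedback weights and learning rates. We write $\mathbf B$ for the matrix with rows $b(x_k)^T$. Two pathways are of main interest.

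* **Exact feedback** has $b=j$. This is BP, and also the minimum-norm update of DFC under Condition 2.
* **Direct feedback** has $b(x)=(\phi'(v_\ell)\odot\mathbf 1\otimes r_{\ell-1})_{\ell\le L}=(\phi'(v_\ell)\otimes r_{\ell-1})_{\ell\le L}$. To first order, the plasticity rule of DFC is $\Delta W_\ell\propto u\,(Q_\ell\odot\phi'(v_\ell))\,r_{\ell-1}^T$, and DFA has the same form. Both use this pathway, with $U=\operatorname{diag}(Q)\otimes I$.

**Definition 1.** Let $\mathcal V_j=\{w^Tj\}$ and $\mathcal V_b=\{w^Tb\}$, viewed as subspaces of $L^2$ of the input distribution. Let $\tau_i$ be the cosines of their principal angles. The *effective number of synapses* is
$$N=\sum_i\tau_i^2=\operatorname{tr}(P_{\mathcal V_j}P_{\mathcal V_b}),$$
where $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.

The number $N$ does not involve $U$, so a bound in terms of $N$ applies to all feedback weights at once. If $\mathbb Ejj^T=\mathbb Ebb^T=I$ and $\mathbb Ejb^T=(\cos\vartheta)I$, then $N=P\cos^2\vartheta$. Here $\vartheta$ is the angle between update and gradient, which experiments commonly report.

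### 2.3 Controllers

**Definition 2.** A *linear controller with budget $T$* produces, for any number of steps,
$$\theta_t=\frac1nU\mathbf B^T\Omega\,u_t,\qquad u_t=\sum_{s<t}\eta_{t,s}e_s,\qquad e_t=y-\mathbf J\theta_t .\tag{1}$$
The scalar gains satisfy $|\eta_{t,s}|\le\eta_s$ with $\sum_s\eta_s\le T$, and may be chosen with full knowledge of the problem. The matrix $U$ has $\|U\|\le T$, and may depend on the network but not on the training set. The diagonal matrix $\Omega$ does not depend on $y$, and $\|\Omega-I\|\le d^{-1/3}$.

This includes full-batch training with arbitrarily small steps, learning-rate schedules, momentum and weight decay. The matrix $\Omega$ accounts for the per-sample gain $(\sum_\ell g_\ell^TQ_\ell+\tilde\alpha)^{-1}$ that the control loop of DFC produces at steady state. Suppose that $Q$ has bounded entries and that $\sum_\ell g_\ell^TQ_\ell$ has mean of order $d$, as it does for aligned feedback. Then, in the networks below, these gains agree across samples up to a relative error $d^{-1/2+o(1)}$, by Lemma S2(iii) and (S6).

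A special case of (1) is the *leaky integrator*
$$u_{t+1}=u_t+\eta(e_t-\alpha u_t),\qquad u_0=0,\qquad\Omega=I.\tag{2}$$

## 3 Learning theory

### 3.1 For Gaussian features, no fast algorithm exceeds $N$

We first let $(j,b)$ be a centered jointly Gaussian pair, with arbitrary dimensions and covariance. A *learner* knows $y$, $\mathbf B$ and the covariance, and has unlimited computation. It learns about $\mathbf J$ through *probes*: it picks a sample $k$ and any $\theta$, and observes $j(x_k)^T\theta$. It runs for $T$ *epochs* if it probes each sample at most $T$ times, in any adaptive order. It is *full-batch* if each epoch uses one $\theta$ for all samples. Nonlinear controllers, updates with batch size one and weight perturbation are all learners in this sense.

**Theorem 1.** *Let $(j,b)$ be centered and jointly Gaussian. For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, such that the following hold.*

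*(a) A learner that runs for at most $c\sqrt{n/\log n}$ epochs, or a full-batch learner that runs for at most $cn$ epochs, ends with*
$$\mathcal L\ge1-N/n-\varepsilon$$
*with probability at least $1-c^{-1}e^{-cn}$.*

*(b) For suitable $U$ and $\eta,\alpha\in[c,1/c]$, the leaky integrator (2) reaches*
$$\min_{t\le1/c}\mathcal L_t\le(1-N/n)_++\varepsilon$$
*with probability tending to one as $n\to\infty$, uniformly in the covariance. If $j$ and $b$ have covariances at least $c_0I$, then $\|U\|\le1/(cc_0)$.*

The proof is in App. A. The part of $j$ that $b$ does not predict adds noise to the output whenever the weights move. A controller can measure this noise, but without the transpose it cannot steer it toward the targets. The best it can do is a ridge regression on the predictable part, with the noise as penalty. The self-consistent ridge solution has $N$ degrees of freedom. Some limit on the number of epochs is necessary, since $P$ full-batch epochs reveal $\mathbf J$.

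### 3.2 Linearized deep networks obey the same law

The features of a network are far from Gaussian. They have $Ld^2$ coordinates, all determined by $d$ input values.

**Condition 1.** The inputs are $\mathcal N(0,I_d)$ and the weights are independent $\mathcal N(0,1/d)$. The function $\phi$ is odd, smooth and bounded, with bounded derivatives, and $\mathbb E\phi(\zeta)^2=1$ for $\zeta\sim\mathcal N(0,1)$. The depth $L$ is fixed, $d\to\infty$, and $n/d^2$ tends to a limit in $(0,\infty)$.

**Theorem 2.** *Assume Condition 1, and let $b$ be exact or direct feedback. Fix $\varepsilon>0$.*

*(a) Fix $T$, and let $U$ and $\Omega$ be as in Definition 2. With probability tending to one, for every choice of gains with budget $T$,*
$$\mathcal L_t\ge1-N/n-\varepsilon$$
*at every time $t$ such that $\mathcal L_s\le T$ for all $s<t$. If the number of steps is bounded, the condition on $\mathcal L_s$ can be dropped and $\|U\|\le d^{o(1)}$ suffices.*

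*(b) There is a leaky integrator, whose budget and number of steps do not grow with $d$, that reaches $\mathcal L_t\le(1-N/n)_++\varepsilon$ at some step with probability tending to one.*

The last sentence of (a) covers feedback weights with Gaussian entries.

### 3.3 Direct feedback gains only a constant factor from depth

Define
$$\kappa=\frac{(\mathbb E\phi'(\zeta))^2}{\mathbb E\phi'(\zeta)^2}<1 .$$

**Theorem 3.** *Assume Condition 1. Up to errors $o(d^2)$ in probability,*
$$N_{\rm exact}=Ld^2,\qquad d^2\le N_{\rm direct}\le(1+\kappa+\dots+\kappa^{L-1})\,d^2\le\frac{d^2}{1-\kappa}.$$

Theorems 2 and 3 are proved in Apps. B and C. Only a fraction $\kappa^{L-\ell}$ of the power of the backpropagated signal $h_\ell$ is shared between inputs, which is the shattering of gradients described in [16]. The proof shows that direct feedback can use only this shared part, even when $U$ mixes different layers.

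For $\phi$ proportional to tanh, $\kappa\approx0.79$ and $1/(1-\kappa)<4.8$. Take $L=20$ and $n=19d^2$. With exact feedback, a leaky integrator stores the targets to any fixed accuracy. With direct feedback, every controller covered by Theorem 2(a) keeps at least 74% of the initial loss.

## 4 Discussion

A controller can correct one sample through almost any feedback. On a training set, the corrections interfere, and our results give the exact size of that interference for random targets. In the isotropic Gaussian case, an update at $60^\circ$ from the gradient costs three quarters of the synapses.

The results also indicate where improvements must come from. Training the direct feedback weights on independent data changes $U$ and leaves $N$ unchanged. Raising $N$ requires a different space $\mathcal V_b$, for example through the activity-dependent feedback pathways suggested in [1, App. H].

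**Limitations and future work.** The theorems concern linearized models with one output and random targets. They do not address structured targets, or large weight changes during which the forward weights align with the feedback [8]. For networks, the lower bound covers the controllers of Definition 2. Arbitrary learners are covered only for Gaussian features. The matrix $U$ that attains the bound need not be local, so DFC itself may store less than $N$ targets. Finally, Theorem 3 brackets $N_{\rm direct}$ without evaluating it.

---

# Supplementary Material

We write $\overline{\operatorname{tr}}=\frac1n\operatorname{tr}$. Auxiliary notation in App. A is local to that appendix.

## A Proofs for Section 3.1: Gaussian features

### A.1 Canonical coordinates and a trace estimate

Choose an orthonormal basis of $\mathcal V_j$ whose projections onto $\mathcal V_b$ are orthogonal. Put $\sigma_i^2=1-\tau_i^2$. Expressing $\theta$ in this basis,
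$$\mathbf J\theta=\mathbf X\operatorname{diag}(\tau)\theta+\mathbf Zw,\qquad w=\operatorname{diag}(\sigma)\theta.\tag{S1}$$
Here $\mathbf X$ and $\mathbf Z$ are standard Gaussian matrices, and $\mathbf Z$ is independent of $(y,\mathbf B,\mathbf X)$. Each column $\mathbf X_i$ with $\tau_i>0$ is a linear combination of the columns of $\mathbf B$. A probe therefore reveals one entry of $\mathbf Zw$.

We use two standard facts. The first is Gaussian conditioning, as in [17, 18]. If orthonormal vectors $o_t$ are chosen from $(y,\mathbf B,\mathbf X)$ and the earlier products $\mathbf Zo_s$, then the $\mathbf Zo_t$ are independent standard Gaussian vectors, independent of $(y,\mathbf B,\mathbf X)$. The same holds within each row. We append unused columns to $\mathbf Z$, so that every probe can be taken to reveal a new direction.

The second follows from Bernstein's inequality and a net [22]. If $\Gamma$ is an $n\times k$ standard Gaussian matrix, independent of a symmetric $M$ with $\|M\|\le1$, then for $s\le1$,
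$$\Pr\big(\|\Gamma^TM\Gamma/n-(\overline{\operatorname{tr}}M)I\|>s\big)\le2\cdot9^ke^{-c_1ns^2}.\tag{S2}$$

For $a_i\ge0$ and $\alpha>0$, define
$$G=\frac1n\sum_ia_i\mathbf X_i\mathbf X_i^T,\qquad M=\alpha(\alpha+G)^{-1},\qquad m=\overline{\operatorname{tr}}M,\qquad N_a=\sum_i\frac{a_i}{1+a_i}.$$

**Lemma S1.** *Let $0<\varepsilon<1$.*

*(i) $\Pr(|m-\mathbb Em|>s)\le2e^{-2ns^2}$.*

*(ii) If $\alpha+N_a/n\le1-\varepsilon$, then $\mathbb Em\ge\alpha(1+\varepsilon)-1/n$.*

*(iii) If $N_a\le2n$ and $(1-N_a/n)_++\varepsilon\le\alpha\le2$, then $\mathbb Em\le\alpha(1-\varepsilon/8)$ for $n\ge n_0(\varepsilon)$.*

*Proof.* Deleting a row of $\mathbf X$ is a rank-one change of $\operatorname{diag}(\sqrt a)\mathbf X^T\mathbf X\operatorname{diag}(\sqrt a)$. By interlacing, it lowers $\operatorname{tr}G(\alpha+G)^{-1}=n(1-m)$ by an amount in $[0,1]$. McDiarmid's inequality gives (i), and also $\operatorname{Var}m\le1/n$.

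Let $G_{-i}$ omit the $i$th term, and put $\chi_i=\mathbf X_i^T(\alpha+G_{-i})^{-1}\mathbf X_i/n$. The Sherman–Morrison formula gives
$$1-m=\frac1n\sum_i\frac{a_i\chi_i}{1+a_i\chi_i}.$$
Moreover, $\mathbb Em\le\alpha\mathbb E\chi_i\le\mathbb Em+1/n$ and $\operatorname{Var}\chi_i\le3/(n\alpha^2)$.

For (ii), put $t=(\mathbb Em+1/n)/\alpha$. By Jensen's inequality, $1-\mathbb Em\le\max(1,t)N_a/n$. Since $\mathbb Em\le\alpha t$, we get $1\le\max(1,t)(1-\varepsilon)$. Hence $t\ge1+\varepsilon$.

For (iii), suppose that $\mathbb Em>\alpha(1-\varepsilon/8)$. Then $\mathbb E\min(1,\chi_i)\ge1-\varepsilon/8-o(1)$. The inequality $a\chi/(1+a\chi)\ge\min(1,\chi)\,a/(1+a)$ yields
$$\mathbb Em\le1-N_a/n+\varepsilon/4+o(1)\le\alpha-3\varepsilon/4+o(1).$$
This contradicts $\mathbb Em>\alpha-\varepsilon/4$. ∎

### A.2 Proof of Theorem 1(a)

It suffices to prove the bound with $2\varepsilon$, and for large $n$. We may assume $\alpha:=1-N/n-\varepsilon\ge\varepsilon$. Condition on the learner's internal randomness, and add one final epoch that probes its output $\theta$.

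Take $a_i=\tau_i^2/(\sigma_i^2+\delta)$, so that $N_a\le N$. The ridge regression formula gives, for all $\theta$ and all vectors $y'$,
$$\frac1n|y'-\mathbf X\operatorname{diag}(\tau)\theta|^2+\alpha\sum_i(\sigma_i^2+\delta)\theta_i^2\ge\frac1ny'^TMy'.$$
Let $\delta\downarrow0$. The matrices $M$ decrease to a limit, again called $M$, for which Lemma S1(i) and (ii) still hold. Taking $y'=y-\mathbf Zw$,
$$\mathcal L\ge\frac1n(y-\mathbf Zw)^TM(y-\mathbf Zw)-\alpha|w|^2 .$$
By Lemma S1, $m\ge\alpha+\varepsilon^2/4$ outside an event of exponentially small probability. Thus $\mathcal L\ge\alpha$ follows once we show
$$\frac1n(y-\mathbf Zw)^TM(y-\mathbf Zw)\ge(m-\varepsilon^2/4)(1+|w|^2).\tag{S3}$$

**Full-batch learners.** By Gaussian conditioning, $\mathbf Zw=\Gamma q$ with $|q|=|w|$, where $\Gamma$ is an $n\times T$ standard Gaussian matrix independent of $(y,M)$. Applying (S2) to $[y\ \Gamma]$ gives (S3) when $T\le cn$.

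**General learners.** We show that $\mathbf Zw/|w|$ is close to one of a small family of Gaussian vectors. The family is built from lists of mistakes, an idea from online learning [19].

Pad the run so that each sample is probed exactly $T$ times. Probe $t$ concerns a sample $k_t$ and reveals $\zeta_t=(\mathbf Zo_t)_{k_t}$. The unit vector $o_t$ is determined by the past and is orthogonal to the earlier directions for that sample. The $\zeta_t$ are independent standard Gaussians.

Let $\hat w=w/|w|$ and $\lambda_t=o_t^T\hat w$. (If $w=0$, only the bound on $y^TMy$ below is needed.) Because of the final epoch,
$$(\mathbf Z\hat w)_k=\sum_{t:k_t=k}\lambda_t\zeta_t,\qquad\sum_{t:k_t=k}\lambda_t^2=1 .$$

Fix $\delta=\delta_0/T$ with $0<\delta_0<1$. A *list* is a sequence of at most $\delta^{-2}$ pairs $(s,\pm)$ of a time and a sign. It defines $\tilde w_t=\delta\sum\pm o_s$, where the sum runs over its pairs with $s\le t$. Let $\hat\lambda_t$ be $o_t^T\tilde w_t$ soft-thresholded at level $\delta$. Reset $\hat\lambda_t$ to zero if it would raise the sum of the $\hat\lambda_s^2$ for sample $k_t$ above one. With fresh standard Gaussians $\zeta'_k$, define
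$$\hat z_k=\sum_{t:k_t=k}\hat\lambda_t\zeta_t+\Big(1-\sum_{t:k_t=k}\hat\lambda_t^2\Big)^{1/2}\zeta'_k .$$
For a fixed list, all coefficients are predictable and their squares sum to one for each $k$. The exponential martingale then gives $\mathbb E[e^{\mathrm i\,p^T\hat z}\mid y,\mathbf B,\mathbf X]=e^{-|p|^2/2}$ for every $p$. So $\hat z$ is standard Gaussian and independent of $(y,M)$.

There are at most $(2nT+1)^{T^2/\delta_0^2}$ lists. Suppose $T\le c\sqrt{n/\log n}$, with $c$ small in terms of $\delta_0$ and $\varepsilon$. By (S2) and a union bound, outside an exponentially unlikely event, $[y\ \hat z]^TM[y\ \hat z]/n$ is within $\varepsilon^2/8$ of $mI$ for every list.

Now construct one list with hindsight. Start from $\tilde w=0$ and go through the times in order. While $|o_t^T(\hat w-\tilde w)|>\delta$, add $\pm\delta o_t$ to $\tilde w$, with the sign of this inner product. Each addition lowers $|\hat w-\tilde w|^2$ by at least $\delta^2$, so there are at most $\delta^{-2}$ additions.

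For this list, $|\hat\lambda_t|\le|\lambda_t|$, so no reset occurs, and $|\hat\lambda_t-\lambda_t|\le2\delta$. Hence $1-\sum_{k_t=k}\hat\lambda_t^2\le4\delta\sqrt T$. Except with exponentially small probability, $|\zeta|^2\le2nT$ and $|\zeta'|^2\le2n$. Then
$$|\mathbf Z\hat w-\hat z|\le2\delta\sqrt T\,|\zeta|+(4\delta\sqrt T)^{1/2}|\zeta'|\le6\sqrt{\delta_0n}.$$
For small $\delta_0$, it follows that $[y\ \mathbf Z\hat w]^TM[y\ \mathbf Z\hat w]/n$ is within $\varepsilon^2/4$ of $mI$. Testing this on the vector $(1,-|w|)$ gives (S3). ∎

### A.3 Proof of Theorem 1(b)

It suffices to prove the bound with $3\varepsilon$, for $\varepsilon<1$. If $N>n$, keep a set of canonical directions whose $\tau_i^2$ sum to a number in $[n,n+1]$. Otherwise keep all of them. Put $a_i=\tau_i^2/(\sigma_i^2+\varepsilon)$ on the kept directions and $a_i=0$ on the others. Set
$$\alpha=(1-N_a/n)_++\varepsilon\le(1-N/n)_++2\varepsilon,\qquad\theta_t=\frac1n\operatorname{diag}(a_i/\tau_i)\,\mathbf X^Tu_t,$$
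with $0/0=0$. Since $a_i/\tau_i\le1/\varepsilon$, undoing the whitening gives $\|U\|\le1/(\varepsilon c_0)$.

With probability tending to one, $m\le\alpha$ by Lemma S1. Also $\|G\|\le5/\varepsilon$, by the Gaussian bound $\|\mathbf X\operatorname{diag}(\sqrt a)\|\le(\sum a_i)^{1/2}+(1+o(1))(n\max a_i)^{1/2}$. Choose $\eta=(5/\varepsilon+\alpha)^{-1}$, so that $R=I-\eta(G+\alpha)$ has spectrum in $[0,1)$. Put
$$m_2=\overline{\operatorname{tr}}M^2\ge(\alpha\eta)^2,\qquad\rho=\overline{\operatorname{tr}}\,G(G+\alpha)^{-2}=\frac{m-m_2}\alpha\le1-\frac{m_2}\alpha.\tag{S4}$$

Fix a number of steps $T$. By (S1), $\mathbf J\theta_t=Gu_t+\mathbf Zw_t$. The linear map $u\mapsto w$ satisfies $|w|^2\le u^TGu/n$, because $\sigma_i^2a_i^2/\tau_i^2\le a_i$. By Gaussian conditioning, $\mathbf Zw_t=\Gamma q_t$, where the $q_t$ are the coordinates of the $w_t$ in an orthonormal system. With $\hat\Gamma=[y\ \Gamma]$ and $\hat q_t=(1,-q_t)$,
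$$u_{t+1}=Ru_t+\eta\hat\Gamma\hat q_t .$$

Let $\Delta_0=\hat q_0$, $\Delta_t=\hat q_t-\hat q_{t-1}$, and $E=\sum_{t=0}^T|\Delta_t|^2$. Then
$$u_t-u_{t-1}=\eta\sum_{s<t}R^{t-1-s}\hat\Gamma\Delta_s .$$
By (S2), each matrix $\hat\Gamma^TF(G)\hat\Gamma/n$ that occurs below equals $\overline{\operatorname{tr}}F(G)\,I+o(1)$. At an eigenvalue $\gamma$ of $G$, the filter $s\mapsto\eta(1-\eta(\gamma+\alpha))^s$ has $\ell^1$ norm $(\gamma+\alpha)^{-1}$. Young's convolution inequality therefore gives
$$E-1\le\frac1n\sum_{t=1}^T|G^{1/2}(u_t-u_{t-1})|^2\le(\rho+o(1))E,$$
$$\frac1n\sum_{t=1}^T|u_t-u_{t-1}|^2\le(\alpha^{-2}+o(1))E .$$
By (S4), $E$ is bounded in terms of $\varepsilon$ alone. So some $t<T$ has $|u_{t+1}-u_t|=O(\sqrt{n/T})$.

At that time, up to errors of norm $O(\sqrt{n/T})$, we have $u_t=(G+\alpha)^{-1}\hat\Gamma\hat q_t$ and $e_t=\alpha u_t=M\hat\Gamma\hat q_t$. The first identity gives
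$$|q_t|\le(\sqrt\rho+o(1))|\hat q_t|+O(T^{-1/2}).$$
Since $|\hat q_t|^2=1+|q_t|^2$, this implies $|\hat q_t|^2\le(1-\rho)^{-1}+O(T^{-1/2})+o(1)$. The second identity and (S4) now give
$$\mathcal L_t\le\frac{m_2}{1-\rho}+O(T^{-1/2})+o(1)\le\alpha+O(T^{-1/2})+o(1).$$
Choose $T$ large in terms of $\varepsilon$. ∎

## B Feature statistics of random deep networks

Assume Condition 1. Constants may depend on $L$, $\phi$ and $\lim n/d^2$. Define
$$\mu=\mathbb E\phi'(\zeta),\quad\beta=\phi'-\mu,\quad\nu=\mathbb E\beta(\zeta)^2>0,\quad\kappa_\ell=\kappa^{L-\ell},\quad s_\ell^2=(\mu^2+\nu)^{L-\ell}.$$
Since $\mu=\mathbb E\zeta\phi(\zeta)$ and $\phi$ is not linear, $\mu^2<1$. With $\beta_\ell=\beta(v_\ell)$ and $\xi_\ell=\beta_\ell\odot h_\ell$, backpropagation reads
$$g_L=\xi_L+\mu\mathbf 1,\qquad g_\ell=\xi_\ell+\mu W_{\ell+1}^Tg_{\ell+1}.\tag{S5}$$
Let $X(x)$ stack all $\beta_\ell$ and $\xi_\ell$, centered over $x$. Let $Y(x)$ stack $r_0,\dots,r_{L-1}$. Then $X$ is even in $x$ and $Y$ is odd. Their covariances given the weights are $C_X$ and $C_Y$.

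Write $F\prec F'$ if $\Pr(|F|>d^\epsilon F')\le d^{-p}$ for all $\epsilon,p>0$ and all large $d$. Every variable that we average has moments bounded by powers of $d$, so such bounds survive conditional expectation. The event $\max_\ell\|W_\ell\|\le3$ fails with exponentially small probability. For a function of a standard Gaussian vector and $q\ge2$, we use the inequality [23]
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}.\tag{S6}$$

### B.1 Second moments of the neurons

**Lemma S2.** *With probability tending to one over the weights, there are positive semidefinite $C_X^\circ$ and $C_Y^\circ$ with*
$$\|C_X-C_X^\circ\|_F+\|C_Y-C_Y^\circ\|_F\le d^{1/3}$$
*and the following properties.*

*(i) $C_X^\circ$ is block diagonal. The block of $(\beta_{\ell i},\xi_{\ell i})$ is*
$$\nu\begin{pmatrix}1&\bar h_{\ell i}\\\bar h_{\ell i}&\bar h_{\ell i}^2+(1-\kappa_\ell)s_\ell^2\end{pmatrix}.$$
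*Here $\bar h_{Li}=1$, $\max|\bar h_{\ell i}|\le d^{o(1)}$, $\frac1d\sum_i\bar h_{\ell i}^2=\kappa_\ell s_\ell^2+o(1)$, and $\frac1d\sum_i\bar h_{\ell i}^q\le(C\sqrt q)^q$ for each fixed even $q$.*

*(ii) $\|C_Y^\circ\|\le C$, and each layer's diagonal block of $C_Y^\circ$ is at least $(1-\mu^2)I$.*

*(iii) The operator norms of the Jacobians $DX$ and $DY$ are at most $d^{o(1)}$ in $L^q(x)$, for each fixed $q$.*

*Proof.* We couple the network with one whose backward weights are independent of its activations. The resulting limit law is the known gradient independence property [20]. Here we also need the coupling at the scale of the fluctuations.

**Step 1: the coupling.** Take four independent inputs. Let $R_\ell,V_\ell,H_\ell,G_\ell$ be the $d\times4$ matrices of the corresponding vectors $r_\ell,v_\ell,h_\ell,g_\ell$. Given $R_{\ell-1}$, the rows of $V_\ell$ are independent $\mathcal N(0,R_{\ell-1}^TR_{\ell-1}/d)$. As $\phi$ is odd and normalized, induction gives $R_\ell^TR_\ell/d-I\prec d^{-1/2}$.

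Write $R=R_{\ell-1}=E(R^TR)^{1/2}$, where $E$ has orthonormal columns. With an independent copy $W'_\ell$ of $W_\ell$, set
$$\Xi_\ell=\sqrt d\,W_\ell E,\qquad\tilde W_\ell=W_\ell(I-EE^T)+W'_\ell EE^T.$$
Given the inputs and the earlier layers, $\Xi_\ell$ is standard Gaussian and $\tilde W_\ell$ is an independent matrix with the law of $W_\ell$. So all the $\Xi_\ell$ and $\tilde W_\ell$ are independent. We have
$$V_\ell=\Xi_\ell(I+A_\ell),\qquad H_{\ell-1}=\tilde W_\ell^TG_\ell+R_{\ell-1}A'_\ell\quad(\ell\ge2),\tag{S7}$$
where $A_\ell=(R^TR/d)^{1/2}-I\prec d^{-1/2}$ and $A'_\ell=(R^TR)^{-1}(V_\ell-W'_\ell R)^TG_\ell$.

Cauchy–Schwarz gives $A'_\ell\prec1$. Since $G_\ell$ is independent of $\tilde W_\ell$, (S7) shows that $\|h_\ell\|_\infty\prec1$. By the chain rule, the Jacobians in $x$ of $v_\ell,r_\ell,h_\ell,g_\ell,\beta_\ell,\xi_\ell$ all have norm $\prec1$. This proves (iii).

Each entry of $V_\ell^TG_\ell$ is odd in the inputs and has gradient $\prec\sqrt d$, so it is $\prec\sqrt d$ by (S6). Given the network and the inputs, each entry of $(W'_\ell R)^TG_\ell$ is Gaussian with variance $\prec d$. Thus $A'_\ell\prec d^{-1/2}$.

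Define the *reference model*, marked by a superscript $0$, by setting all $A_\ell$ and $A'_\ell$ to zero in (S7). Its column $a$ depends only on the $\tilde W_k$ and the $a$th columns of the $\Xi_k$. Its entries are $\prec1$, since each $H^0_{\ell-1}$ is conditionally Gaussian.

For $F\in\{h_\ell,g_\ell,\beta_\ell,\xi_\ell\}$, column $a$ has the expansion
$$F^a=F^{a,0}+\sum_sc_sM_sp_s+F_{\rm rem},\qquad|F_{\rm rem}|\prec d^{-1/2}.\tag{S8}$$
The sum has a bounded number of terms. Each $c_s\prec d^{-1/2}$ is an entry of some $A_k$ or $A'_k$. Each $p_s$ is a column of some $\Xi_k$ or $\phi(\Xi_k)$. Each $M_s$ has norm $\prec1$ and depends only on the $\tilde W_k$ and the $a$th columns of the $\Xi_k$.

This follows from (S7) by Taylor expansion and downward induction on $\ell$. Indeed, every discarded term is a perturbation of Euclidean norm $\prec1$ multiplied by entries of $V-\Xi$ or of $A'$, which are $\prec d^{-1/2}$. In particular, $|F^a-F^{a,0}|\prec1$.

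**Step 2: distinct neurons are nearly uncorrelated.** Let $F$ be some $\beta_\ell$ or $\xi_\ell$. As a function of the second columns of the $\Xi_k$, the vector $F^{2,0}$ is centered and even, with Jacobian $\prec1$. In (S8) for $a=1$, each $M_s$ does not depend on these columns, and each $p_s$ is constant or odd in them. So $\langle M_sp_s,F^{2,0}\rangle$ is centered, and it is $\prec\sqrt d$ by (S6). The same holds with the two columns exchanged. Therefore
$$\langle F^1,F^2\rangle-\langle F^{1,0},F^{2,0}\rangle\prec1,\qquad\langle F^{1,0},F^{2,0}\rangle\prec\sqrt d,\tag{S9}$$
where the second bound also follows from (S6).

For two such vectors $F$ and $\hat F$, the sum of $(\mathbb E_xF_i\hat F_k)^2$ over pairs of distinct neurons equals
$$\mathbb E_{x^1,x^2}\Big[\langle F^1,F^2\rangle\langle\hat F^1,\hat F^2\rangle-\mathbf 1_{\{\text{same layer}\}}\sum_iF^1_i\hat F^1_iF^2_i\hat F^2_i\Big].$$
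By (S8) and (S9), passing to the reference model changes the bracket by $\prec\sqrt d$. In the reference model, $\mathbb E[F_i^{a,0}\hat F_k^{a,0}\mid\tilde W]=0$ for distinct neurons. To see this, integrate first over the preactivation of the neuron in the earlier layer, or of either neuron if the layers agree. It enters only through a centered factor $\beta$.

So the sum above has expectation at most $d^{1/2+o(1)}$. Likewise, (S9) gives $\mathbb E|\mathbb E_xF|^2\le d^{o(1)}$, so centering has a negligible effect.

**Step 3: single neurons.** Let $\Psi$ be a polynomial in $(\beta(v^a),h^a)_{a\le4}$. Its average over the neurons of layer $\ell$ is within $\prec d^{-1/2}$ of its expectation under the following law. The $v^a$ are independent standard Gaussians. Independently of them, $h^a=1$ if $\ell=L$, and otherwise
$$h^a=s_\ell\big(\sqrt{\kappa_\ell}\,\zeta_0+\sqrt{1-\kappa_\ell}\,\zeta_a\big),$$
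with independent standard Gaussians $\zeta_0,\dots,\zeta_4$.

By (S8), it suffices to check this in the reference model. There, given $G^0_{\ell+1}$, the rows of $H^0_\ell$ are independent $\mathcal N(0,(G^0_{\ell+1})^TG^0_{\ell+1}/d)$ and independent of $\Xi_\ell$. Multiplication by $\phi'(\Xi_\ell)$ scales the diagonal of the Gram matrix by $\mu^2+\nu$ and the off-diagonal entries by $\mu^2$. Downward induction gives the stated law.

For $\ell<L$, put $\bar h_{\ell i}=\mathbb E_x[\beta_{\ell i}\xi_{\ell i}]/\nu$. Consider the quantities
$$\bar h_{\ell i}^2,\qquad(\mathbb E_x\beta_{\ell i}^2-\nu)^2,\qquad\big(\mathbb E_x\xi_{\ell i}^2/\nu-\bar h_{\ell i}^2-(1-\kappa_\ell)s_\ell^2\big)^2 .$$
Each is the expectation, over four inputs, of a polynomial $\Psi$. Conditioning on $\zeta_0$ in the limit law shows that their averages over $i$ are $\kappa_\ell s_\ell^2$, $0$ and $0$, up to errors $\prec d^{-1/2}$. For $\ell=L$ we have $\xi_L=\beta_L$, and only the second quantity is needed.

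The remaining bounds in (i) follow from $|\bar h_{\ell i}|\le C\,\mathbb E_x|h_{\ell i}|$. Together with Step 2 and Markov's inequality, this proves the claims about $C_X$.

**Step 4: presynaptic activities.** Let $\psi(v)=\phi(v)-\mu v$. It is odd, and $\mathbb E\psi'(\zeta)=\mathbb E\zeta\psi(\zeta)=0$ and $\mathbb E\psi(\zeta)^2=1-\mu^2$.

Let $(v^1,v^2)$ be centered Gaussian with covariance $I+O(\epsilon)$. Then $\mathbb Ev^1v^2=O(\epsilon)$. Also $\mathbb E\psi(v^1)\psi(v^2)=O(\epsilon^2)$, because it vanishes at zero correlation and its derivative in the off-diagonal entry is $\mathbb E\psi'(v^1)\psi'(v^2)=O(\epsilon)$. For the centered functions $\chi(v)=v\psi(v)$ and $\chi(v)=\psi(v)^2-(1-\mu^2)$, we have $\mathbb E\chi(v^1)\chi(v^2)=O(\epsilon)$.

The neurons of layer $\ell$ are independent given $R_{\ell-1}$, with $\epsilon\prec d^{-1/2}$. Writing squared entries as expectations over two inputs, we obtain
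$$\mathbb E\|\mathbb E_x\psi(v_\ell)v_\ell^T\|_F^2+\mathbb E\|\mathbb E_x\psi(v_\ell)\psi(v_\ell)^T-(1-\mu^2)I\|_F^2\le d^{o(1)}(d^2\cdot d^{-3/2}+d\cdot d^{-1/2}).$$
Hence $\operatorname{Cov}(r_\ell)$ equals $\mu^2\operatorname{Cov}(v_\ell)+(1-\mu^2)I$ up to a Frobenius error $o(d^{1/3})$ in probability.

Define $C_Y^\circ$ by adding the positive part of $(1-\mu^2)I-\operatorname{Cov}(r_\ell)$ to each diagonal block of $C_Y$. Its norm is bounded because $Y$ has a bounded Lipschitz constant. ∎

Convergence in probability can be checked along subsequences. From now on we therefore fix a sequence of weights for which Lemma S2 holds and $\|W_\ell\|\le3$.

### B.2 Second moments of the synapses

Let $z=X\otimes Y$, which is odd in $x$. Put $C_z=\mathbb Ezz^T$ and $C^\circ=C_X^\circ\otimes C_Y^\circ$.

**Lemma S3.** *We have $\|C_z\|+\|C^\circ\|\le d^{o(1)}$, and $\|C_z-C^\circ\|_F\le d^{7/8}$ for large $d$. Uniformly over fixed matrices $A$,*
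$$z^TAz-\operatorname{tr}(AC_z)\prec\sqrt d\,\|A\|_F .$$

*Proof.* Let $x_t=tx+\sqrt{1-t^2}\,x'$, where $x'$ is an independent input. By (S6) and Lemma S2(iii), each linear form in $X$ or $Y$ is $\prec$ the norm of its coefficient vector. Minkowski's inequality then gives $|AY|+|A^TX|\prec\|A\|_F$.

The function $X(x)^TAY(x_t)$ is odd in $(x,x')$ and has gradient $\prec\|A\|_F$. So it is itself $\prec\|A\|_F$. In particular, the second-moment matrix of $X(x)\otimes Y(x_t)$ has norm at most $d^{o(1)}$, uniformly in $t$.

At $t=1$ this bounds $\|C_z\|$, and it gives $|Az|+|A^Tz|\prec\|A\|_F$ for matrices $A$ acting on $z$. Since $\|Dz\|\prec\sqrt d$, the bound on quadratic forms follows from (S6). The bound on $\|C^\circ\|$ follows from Lemma S2.

The entries of $C_z-C_X\otimes C_Y$ are $\operatorname{Cov}(X_iX_{i'},Y_kY_{k'})$. We apply the Gaussian identity
$$\operatorname{Cov}(F,\hat F)=\int_0^1\mathbb E\langle\nabla F(x),\nabla\hat F(x_t)\rangle\,dt .$$
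It writes each entry as a sum of four terms of the form $\int_0^1\mathbb E[X_{i'}(x)Y_{k'}(x_t)\Gamma_{ik}]\,dt$, where $\Gamma=DX(x)\,DY(x_t)^T$. By the second-moment bound above,
$$\sum_{i,k}\sum_{i',k'}\big(\mathbb E[X_{i'}(x)Y_{k'}(x_t)\Gamma_{ik}]\big)^2\le d^{o(1)}\,\mathbb E\|\Gamma\|_F^2\le d^{1+o(1)}.$$
Finally, Lemma S2 gives $\|C_X\otimes C_Y-C^\circ\|_F\le d^{5/6+o(1)}$. ∎

## C Proofs for Sections 3.2 and 3.3: Deep networks

### C.1 The Gaussian counterpart and the proof of Theorem 3

By (S5), for either pathway,
$$j=\Phi_jz+j^{\rm low},\qquad b=\Phi_bz+b^{\rm low},$$
where $\Phi_j$ and $\Phi_b$ are fixed matrices of bounded norm. The remainders have blocks $(\mathbb E_xg_\ell)\otimes r_{\ell-1}$ or $(\mathbb E_x\phi'(v_\ell))\otimes r_{\ell-1}$. They lie in fixed subspaces $\mathcal S_j$ and $\mathcal S_b$ of dimension at most $Ld$.

Let $z^\circ\sim\mathcal N(0,C^\circ)$ and $(j^\circ,b^\circ)=(\Phi_jz^\circ,\Phi_bz^\circ)$. Let $N^\circ$ be the effective number of synapses of this Gaussian pair.

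**Lemma S4.** *The covariances of $j^\circ$ and $b^\circ$ are at least $c_0I$ for a constant $c_0>0$. Moreover, $N=N^\circ+o(d^2)$.*

*Proof.* To compute second moments, replace $z^\circ$ by $X^\circ\otimes Y^\circ$, where $X^\circ$ and $Y^\circ$ are independent centered Gaussians with covariances $C_X^\circ$ and $C_Y^\circ$. For direct feedback, the claim about $b^\circ$ is immediate from Lemma S2.

For $\theta=(\theta_1,\dots,\theta_L)$ with $d\times d$ blocks, (S5) gives
$$\theta^Tj^\circ=\sum_\ell\langle\xi_\ell^\circ,p_\ell\rangle,\qquad p_0=0,\qquad p_\ell=\mu W_\ell p_{\ell-1}+\theta_\ell r^\circ_{\ell-1}.$$
The $\xi^\circ_{\ell i}$ are independent, with variances bounded below. So $\mathbb E(\theta^Tj^\circ)^2\ge c\sum_\ell\mathbb E|p_\ell|^2$. On the other hand,
$$(1-\mu^2)\|\theta_\ell\|_F^2\le\mathbb E|p_\ell-\mu W_\ell p_{\ell-1}|^2\le C\big(\mathbb E|p_\ell|^2+\mathbb E|p_{\ell-1}|^2\big).$$
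This proves the first claim.

By Lemma S3, at most $d^{15/8}$ eigenvalues of $C_z-C^\circ$ exceed $d^{-1/16}$ in absolute value. Restrict the coefficient vectors $w$ that define $\mathcal V_j$ by requiring that $w\perp\mathcal S_j$ and that $\Phi_j^Tw$ be orthogonal to the corresponding eigenvectors. Do the same for $\mathcal V_b$. This removes $o(d^2)$ dimensions, and each removed dimension changes $N$ or $N^\circ$ by at most one.

On the remaining coefficients, the second-moment matrices of $(j,b)$ and $(j^\circ,b^\circ)$ differ by $o(1)$ in operator norm. By the first claim, their canonical correlations also differ by $o(1)$, uniformly. There are at most $Ld^2$ of them. ∎

*Proof of Theorem 3.* For exact feedback, $N^\circ=Ld^2$ by Lemma S4. For direct feedback, the last-layer features of $j^\circ$ and $b^\circ$ coincide, so $N^\circ\ge d^2$.

For the upper bound, use $X^\circ\otimes Y^\circ$ again. An orthonormal basis of $\mathcal V_{b^\circ}$ consists of the products $\nu^{-1/2}\beta^\circ_{\ell i}\,\omega$, where $\omega$ runs over an orthonormal basis of the span of the $d$ entries of $r^\circ_{\ell-1}$. The space $\mathcal V_{j^\circ}$ is contained in the span of all products of an entry of $\xi^\circ$ with an entry of $Y^\circ$.

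The projection of a basis element onto this larger space has squared norm $\operatorname{corr}(\beta^\circ_{\ell i},\xi^\circ_{\ell i})^2$. By Lemma S2(i) and the concavity of $t\mapsto t/(t+c)$,
$$N^\circ\le d\sum_{\ell,i}\frac{\bar h_{\ell i}^2}{\bar h_{\ell i}^2+(1-\kappa_\ell)s_\ell^2}\le d^2\sum_\ell\kappa_\ell+o(d^2).$$
Lemma S4 transfers these bounds to $N$. ∎

### C.2 Comparison of the learning dynamics

Let $\mathbf J_1$ and $\mathbf B_1$ have rows $\Phi_jz(x_k)$ and $\Phi_bz(x_k)$. Let $\mathbf J^\circ$ and $\mathbf B^\circ$ be their Gaussian counterparts. Define
$$K=\tfrac1n\mathbf JU\mathbf B^T\Omega,\qquad K_1=\tfrac1n\mathbf J_1U\mathbf B_1^T\Omega,\qquad K^\circ=\tfrac1n\mathbf J^\circ U\mathbf B^{\circ T}.$$
Then $\operatorname{rank}(K^a-K_1^a)\le2aLd$. The next proof replaces one sample at a time, following the approach to symmetric kernels in [15, 21].

**Lemma S5.** *Suppose $\|U\|\le d^{o(1)}$. Then $\|K_1\|+\|K^\circ\|\prec1$. For each fixed word $F$ in a matrix and its transpose,*
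$$\overline{\operatorname{tr}}F(K_1)-\overline{\operatorname{tr}}F(K^\circ)\prec d^{-1/8},\qquad\frac1ny^T\big(F(K_1)-F(K^\circ)\big)y\prec d^{-1/8}.$$

*Proof.* Let $S=\frac1n\sum_kz_kz_k^T$, where each $z_k$ is either $z(x_k)$ or an independent copy of $z^\circ$. We have $|z_k|^2/n\prec1$ and $\|\mathbb ES\|\le d^{o(1)}$.

The matrix Chernoff bound [24] states that a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$, has norm above $s$ with probability at most $p\,2^{-s/R}$, provided $s$ is at least six times the norm of its mean. After truncation it gives $\|S\|\prec1$. This proves the norm bounds. It also allows us to set $\Omega=I$, at a cost $\prec d^{-1/3}$.

By cyclicity, the trace of a word is the trace of a product of factors $SA_0$ and $SA_0^T$, where $A_0=\Phi_j^TU\Phi_b$. Write $S=S'+z_kz_k^T/n$ and expand. Each term that involves $z_k$ is a product of forms $z_k^TAz_k/n$, where $A$ is independent of $z_k$ and $\|A\|\prec1$. Thus $\|A\|_F\prec d$.

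By Lemma S3, and by (S6) in the Gaussian case, each such form equals $\operatorname{tr}(AC^\circ)/n\prec1$ up to an error
$$\prec\frac{d^{3/2}+d\cdot d^{7/8}}n\prec d^{-1/8}.$$
So replacing one sample changes the unnormalized trace by $\prec d^{-1/8}$. Summing over the $n$ replacements proves the first estimate. The second follows from (S2), because $y$ is independent of $K_1$ and $K^\circ$. ∎

### C.3 Proof of Theorem 2

**Part (b).** Let $U^\circ$, $\eta$ and $\alpha$ be given by Theorem 1(b) for $(j^\circ,b^\circ)$, and form $K^\circ$ with $U^\circ$. By Lemma S4, $\|U^\circ\|$ is bounded. Put $U=\Pi_jU^\circ\Pi_b$, where $\Pi_j$ and $\Pi_b$ project onto $\mathcal S_j^\perp$ and $\mathcal S_b^\perp$.

Then $K=\mathbf J_1U\mathbf B_1^T/n$. This matrix has norm $\prec1$, and it differs from $\mathbf J_1U^\circ\mathbf B_1^T/n$ by a matrix of rank $O(d)$. So the normalized traces of words in these two matrices differ by $\prec d/n$.

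For bounded $t$, the error $e_t$ is a polynomial in $K$ with bounded deterministic coefficients, applied to $y$. By Lemma S5 and (S2), the losses agree with those of the Gaussian model up to $o(1)$. Lemma S4 completes the proof.

**Part (a).** For exact feedback, $\operatorname{rank}\mathbf J\le\dim\mathcal V_j=N$ almost surely. The component of $y$ orthogonal to the range of $\mathbf J$ then gives the bound for every $\theta$. It remains to treat direct feedback.

Fix an integer $k$. In the Gaussian model, a full-batch learner can compute $K^\circ y,\dots,(K^\circ)^{k-1}y$ and then choose its output with hindsight. By Theorem 1(a), with probability tending to one, the bound $|p(K^\circ)y|^2/n\ge1-N^\circ/n-o(1)$ holds for all polynomials $p$ of degree less than $k$ with $p(0)=1$. Lemmas S4 and S5 then give
$$|p(K_1)y|/\sqrt n\ge(1-N/n)_+^{1/2}-o(1),\tag{S10}$$
uniformly over such polynomials with bounded coefficients.

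Iterating (1) $k$ times gives
$$e_t=p(K)y+K^kw,\qquad p(s)=\sum_{a<k}p_as^a,$$
where
$$p_0=1,\qquad|p_a|\le\frac{T^a}{a!},\qquad|w|\le\frac{T^k}{k!}\max_{s<t}|e_s|.$$
The bounds hold because each coefficient is a sum over strictly decreasing times, and $\sum_{s_1>\dots>s_a}\eta_{s_1}\cdots\eta_{s_a}\le T^a/a!$.

Suppose first that the number of steps is bounded. Choose $k$ larger than that number, so that $w=0$. Let $\Pi$ project onto the orthogonal complement of the ranges of all $K^a-K_1^a$ with $a<k$. It is independent of $y$ and has corank $O(d)$. Hence $|(I-\Pi)K_1^ay|^2/n\prec d/n$. Since $|e_t|\ge|\Pi e_t|=|\Pi p(K_1)y|$, the claim follows from (S10).

For an arbitrary number of steps, write $\|A\|_{(q)}=(\overline{\operatorname{tr}}|A|^q)^{1/q}$. The covariance of $b^\circ$ is bounded, so $\|\mathbf B^\circ\|\le C\sqrt n$ with probability tending to one. Also $\mathbf J^\circ=\Gamma\operatorname{Cov}(j^\circ)^{1/2}$ for a standard Gaussian $\Gamma$ with $\|\Gamma\|\le C\sqrt n$. By Lemma S2,
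$$\operatorname{tr}\operatorname{Cov}(j^\circ)^{q/2}\le d^2(C\sqrt q)^q$$
for each fixed even $q$. Thus $\|K^\circ\|_{(q)}\le C\sqrt q$, and Lemma S5 gives the same bound for $K_1$. Here $C$ depends on $T$ but not on $q$. By Hölder's inequality, for each fixed $a\ge1$,
$$\|K_1^a\|_{(2)}\le\|K_1^a\|_{(4)}\le(C\sqrt a)^a .$$

Fix $\delta>0$. Let $\Pi$ project onto the orthogonal complement of the ranges of all $K^a-K_1^a$ with $a\le k$, and of the top $\lfloor\delta n\rfloor$ left singular vectors of $K_1^k$. Again $\Pi$ is independent of $y$, and its corank is at most $2\delta n$ for large $d$. We have
$$\|\Pi K_1^k\|\le\delta^{-1/2}(C\sqrt k)^k .$$
By (S2) and Hölder's inequality, with the convention $0^0=1$,
$$|(I-\Pi)K_1^ay|/\sqrt n\le(2\delta)^{1/4}(C\sqrt a)^a+o(1).$$

Since $\Pi e_t=\Pi p(K_1)y+\Pi K_1^kw$ and $\max_{s<t}|e_s|\le\sqrt{Tn}$, these bounds and (S10) give
$$\sqrt{\mathcal L_t}\ge(1-N/n)_+^{1/2}-(2\delta)^{1/4}\sum_{a\ge0}\frac{(CT\sqrt a)^a}{a!}-\sqrt{\frac T\delta}\,\frac{(CT\sqrt k)^k}{k!}-o(1).$$
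The event on which this holds does not depend on the gains or on $t$. The series converges. Choosing first $\delta$ small and then $k$ large makes both error terms arbitrarily small. ∎
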